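# Residual Ratio Thresholding for Autoregressions with Linearly Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual ratio thresholding (RRT) selects a model order by comparing residual ratios with Beta quantiles. The Beta law is exact for a fixed design. This article asks what happens when the regressors are lags of the response. For a Gaussian autoregression with $n$ observations and up to $cn$ candidate lags, we prove that the least squares partial correlations beyond the true order are jointly close to independent Gaussians, uniformly over rectangles and at a polynomial rate. The variance at lag $k\asymp n$ is $(1+O(k^2/n^2))/n$, whereas the Beta law predicts about $1/(n-k)$. It follows that RRT with level $\alpha$ and maximum order $p$ overestimates with probability asymptotic to $1-\exp\{-\alpha(1-e^{-\tau})/\tau\}$, where $\tau=p\log p/n$. The fixed design calibration therefore stops being exact at $p\asymp n/\log n$. Beyond that point RRT is consistent even with a fixed $\alpha$.

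## I. Introduction

Consider a stationary causal autoregressive (AR) process
$$y_t=\sum_{j=1}^{k_0}\beta_jy_{t-j}+w_t=\sum_{j\ge0}\psi_jw_{t-j},$$
where the $w_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. We observe $y_{1-p},\dots,y_n$. Put $\mathbf y=(y_t)_{t=1}^n$ and $\mathbf x_j=(y_{t-j})_{t=1}^n$, and let $\mathbf P_k$ project onto the span of $\mathbf x_1,\dots,\mathbf x_k$. The residual ratio is
$$RR(k)=\frac{\|(\mathbf I-\mathbf P_k)\mathbf y\|^2}{\|(\mathbf I-\mathbf P_{k-1})\mathbf y\|^2}=1-\rho_k^2,$$
where the partial correlation $\rho_k$ is the cosine of the angle between $(\mathbf I-\mathbf P_{k-1})\mathbf y$ and $(\mathbf I-\mathbf P_{k-1})\mathbf x_k$.

Kallummil and Kalyani [1] proposed the estimate
$$\hat k_{RRT}=\max\{k\le p:RR(k)\le\Gamma^\alpha_{RRT}(k)\},$$
where $\Gamma^\alpha_{RRT}(k)$ is the $\alpha/p$ quantile of the Beta law $\mathbb B(\frac{n-k}2,\frac12)$. They name AR models as an application and let $p$ grow proportionally to $n$. Their analysis, however, needs a design that does not depend on the noise. We determine the error of the same rule when it is applied to an autoregression.

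The coefficients may depend on $n$, subject to the following condition.

**Assumption 1.** With $J=\lfloor n^{1/4}\rfloor$ and a constant $B$,
$$k_0\le J,\qquad \sum_j|\beta_j|+\sum_j|\psi_j|\le B,\qquad \sum_{j>J}|\psi_j|\le Bn^{-3}.$$

This covers every fixed causal model. It also covers $k_0\le n^{1/5}$ with $\sum_j|\beta_j|\le b<1$, which includes long sparse models.

### A. Notations used

$\|\cdot\|$ is the Euclidean or operator norm, and $C$ is a constant that may change between lines. The transform of a sequence is $\hat a(\omega)=\sum_ja_je^{-ij\omega}$. Frequency integrals use the normalized measure on the circle.

Given a scale $N$, an event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$, uniformly in the other parameters. We write $X\prec Y$ if $|X|\le N^\epsilon Y$ w.o.p. for every $\epsilon>0$. Finally, $\langle\omega\rangle=1/N+\operatorname{dist}(\omega,2\pi\mathbb Z)$.

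### B. Prior art on AR order selection

For a fixed design, the ratios beyond the true order are independent Beta variables. Order selection by the corresponding sequence of tests goes back to Anderson [2].

For autoregressions, Quenouille [3] obtained asymptotic normality and independence at a fixed number of lags. Hannan and Kavalieris [4] gave uniform rates for orders $o(\sqrt{n/\log n})$. The closest work is that of Jirak [5], who proved a Gumbel law for Yule–Walker coefficients when $p=O(n^\delta)$ with $\delta<1/2$. He also proposed a last exceedance estimate of the order and found its error distribution for $\delta<1/7$. The results in [4], [5] allow non-Gaussian noise.

More lags can be handled for ordinary autocovariances [6], which involve no matrix inversion. Broersen and Wensink [7] gave empirical variance formulas for AR fits of high order. One obstacle at $p\asymp n$ is that the smallest eigenvalue of the normalized Gram matrix tends to zero, however small $p/n$ is [8].

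### C. Contribution of this article

Theorem 1 approximates the joint law of the partial correlations at all lags $k_0<k\le cn$. Theorem 2 gives the overestimation probability of RRT throughout this range, together with thresholds that restore the nominal calibration.

The main device is an induction on scales. Moving the variance of the noise continuously from odd times to even times splits the regression into two regressions of half the size. We show that this hardly changes the statistics of interest. Repeating it leads to a regression small enough for a Neumann series.

The argument borrows three ideas: displacement identities for nearly Toeplitz matrices [9], self-consistent comparison from random matrix theory [10], and second order Poincaré inequalities [11].

Section II treats the residual ratios and Section III treats RRT. The longer proofs are in the appendices.

## II. Behaviour of Residual Ratios in Autoregressions

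**Theorem 1.** There are an absolute constant $c>0$ and numbers $v_{n,k}$, depending only on $n$ and $k$, with the following properties.

a) For $1\le k\le cn$,
$$v_{n,k}=1+O\big((k/n)^2+n^{-0.9}\big).\tag{1}$$

b) Let $Z_k\sim\mathcal N(0,v_{n,k})$ be independent. Under Assumption 1, for $k_0<p\le cn$,
$$\sup_{\mathcal A}\Big|\mathbb P\big((\sqrt n\rho_k)_{k_0<k\le p}\in\mathcal A\big)-\mathbb P\big((Z_k)_{k_0<k\le p}\in\mathcal A\big)\Big|\le C_B\,n^{-1/10},$$
where $\mathcal A$ ranges over products of intervals.

The proof is in Appendix E.

*Remark 1.* The usual $t$-statistic of lag $k$ is $\sqrt{n-k}\,\rho_k/\sqrt{1-\rho_k^2}$. Its approximating variance is $1-k/n+O(k^2/n^2)+o(1)$. Thus subtracting $k$ degrees of freedom, which is exact for a fixed design, introduces a first order error in an autoregression.

### A. The white noise regression

Theorem 1 rests on four lemmas about white noise. Let $N$ be a real scale and $z=(z_t)_{t\in\mathbb Z}$ a centred complex Gaussian sequence. Define
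$$\mathbf W=N^{-1/2}(z_{t-j})_{1\le t\le n,\,0\le j\le k},\qquad \mathbf K=(\mathbf W^*\mathbf W)^{-1},$$
$$\mathbf H=\begin{pmatrix}-\mathbf I&\mathbf W\\ \mathbf W^*&0\end{pmatrix},\qquad \mathbf R=\mathbf H^{-1}=\begin{pmatrix}\mathbf{WKW}^*-\mathbf I&\mathbf{WK}\\ \mathbf{KW}^*&\mathbf K\end{pmatrix}.$$
We say that $(n,k)$ has *shape* $\kappa$ at scale $N$ if $k\ge1$, $|n-N|\le4$ and $|k-\kappa N|\le4$.

An index $x$ of $\mathbf H$ is a row or a column of $\mathbf W$. Put $\mathbf g_x=\mathbf R\mathbf e_x$. For a column $a$, write $\mathbf g_a=(\mathbf r_a,\mathbf b_a)$, so that $K_{aa'}=\mathbf r_a^*\mathbf r_{a'}$.

Let $\mathbf F_\omega$ have the two columns $(e^{it\omega})_t\oplus0$ and $0\oplus(e^{ij\omega})_j$. Set
$$\hat g_x(\omega)=\mathbf F_\omega^*\mathbf g_x\in\mathbb C^2,\qquad R(\omega,\nu)=\mathbf F_\omega^*\mathbf R\mathbf F_\nu\in\mathbb C^{2\times2}.$$

We use three families of noise, indexed by $\theta\in[0,1]$. Each is circular white noise at $\theta=0$. Fix $q=10^4$ and $L=N^{21/q}$.

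- **(F1)** $\mathbb Ezz^*=\mathbf I$ and $\mathbb Ezz^T=\theta\mathbf I$. This is real white noise at $\theta=1$.
- **(F2)** $\mathbb Ezz^*=\operatorname{diag}(1+\theta(-1)^t)$ and $\mathbb Ezz^T=0$. This vanishes at odd times when $\theta=1$.
- **(F3)** $z=\Pi z^{(1)}+(\mathbf I-\Pi)z^{(2)}$. Here $z^{(1)}$ is from (F1), $z^{(2)}$ is independent circular white noise, and $\Pi$ is the ideal filter with pass band $\{|\sin\nu|\ge L/N\}$. Thus $\mathbb Ezz^*=\mathbf I$ and $\mathbb Ezz^T=\theta\Pi$.

**Lemma 1.** There is an absolute $c_1>0$ such that, in all three families, $\|\mathbf H\|+\|\mathbf R\|\prec1$ whenever $N/2\le n\le2N$ and $0\le k\le c_1N$.

The proof is in Appendix A.

*Cutoff convention.* Under an expectation, functions of $\mathbf R$ are multiplied by $\chi=\varphi(N^{-3}\operatorname{tr}(\mathbf H^2+\mathbf R^2))$. Here $\varphi$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$, and vanishes on $[2,\infty)$. The resulting functions and their first two derivatives are bounded by powers of $N$. By Lemma 1, w.o.p. $\chi=1$ in a neighbourhood of $z$. Differentiating $\chi$, or inserting further such cutoffs, therefore changes any fixed moment by $O(N^{-D})$ for every $D$. We omit these terms.

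**Lemma 2.** For circular white noise and shape $\kappa\le N^{-1/5}$, we have $\max_x\|\hat g_x\|_\infty\prec1$ and
$$\mathbb EK_{00}=1+\kappa+O(\kappa^2+1/N),\qquad N\,\mathbb E|K_{0k}|^2=1+2\kappa+O(\kappa^2+1/N).$$

The proof is in Appendix B. The next lemma is the central estimate. It says that the fitted filters have no large spectral peaks, even when the order is proportional to the sample size.

**Lemma 3.** There is an absolute $c_2>0$ with the following property. Suppose the shape is $\kappa\le c_2$, and the noise is from (F1), or from (F2) with $N>\kappa^{-5}$. Then w.o.p., with $M=N^{1/100}$,
$$\|\hat g_x(\omega)\|\le M,\qquad \|R(\omega,\nu)\|\le\frac M{\langle\omega-\nu\rangle}\qquad\text{for all }x,\omega,\nu.\tag{2}$$

The proof is in Appendix C.

Now take real white noise and $N=n$. Write $\mathbf K^{(k)}$ to show the order, and define
$$\mu_k=\mathbb EK^{(k)}_{00},\qquad v_{n,k}=n\operatorname{Var}(K^{(k)}_{0k})/\mu_k^2.$$

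**Lemma 4.** For $1\le k,l\le c_2n$, after decreasing $c_2$ if necessary:

a) Every entry of $\mathbf K^{(k)}$ is within $n^{-0.47}$ of its mean w.o.p. The off-diagonal means are $O(n^{-0.9})$.

b) $n\operatorname{Cov}(K^{(k)}_{0k},K^{(l)}_{0l})=O(n^{-0.9})$ for $k\ne l$.

c) $\mu_k=1+O(k/n+n^{-0.9})$, and (1) holds. For $k\ge2$, $v_{n,k}-v_{n,k-1}=O(n^{-0.4})$.

The proof is in Appendix D.

## III. Residual Ratio Thresholding Based AR Order Selection

Let $\mathbb P_{\mathcal O}=\mathbb P(\hat k_{RRT}>k_0)$ and $\mathbb P_{\mathcal U}=\mathbb P(\hat k_{RRT}<k_0)$. For a fixed design with a detectable last coefficient and $k_0=o(p)$, independence of the ratios gives $\mathbb P_{\mathcal O}\to1-e^{-\alpha}$. This is the benchmark for what follows.

### A. Large sample overestimation probability

**Theorem 2.** Suppose Assumption 1 holds, $k_0\ge1$ and $\inf_n|\beta_{k_0}|>0$. Let $p\le cn$ and $k_0=o(p)$, where $c$ is a sufficiently small absolute constant. Fix $\alpha\in(0,1)$ and put $\tau_n=p\log p/n$.

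a) $\mathbb P_{\mathcal U}=O(n^{-D})$ for every $D$, and
$$\mathbb P_{\mathcal O}=(1+o(1))\left[1-\exp\left(-\alpha\,\frac{1-e^{-\tau_n}}{\tau_n}\right)\right].\tag{3}$$

b) Let $z_p$ be the two-sided standard Gaussian critical value at level $\alpha/p$. If $\Gamma^\alpha_{RRT}(k)$ is replaced by $1-v_{n,k}z_p^2/n$, then $\mathbb P_{\mathcal U}\to0$ and $\mathbb P_{\mathcal O}\to1-e^{-\alpha}$. When $p=o(n/\sqrt{\log n})$, the constant threshold $1-z_p^2/n$ has the same properties.

*Proof.* Let $t_k$ be the two-sided Student critical value at level $\alpha/p$ with $n-k$ degrees of freedom. Then $RR(k)\le\Gamma^\alpha_{RRT}(k)$ exactly when
$$n\rho_k^2\ge u_k^2:=\frac{nt_k^2}{n-k+t_k^2}.$$
Put $S(x)=\mathbb P(|\mathcal N(0,1)|\ge x)$. The ratio of the Student and Gaussian densities tends to one uniformly on $|x|\le\log n$, and both tails beyond $\log n$ are $O(n^{-D})$. Hence, uniformly in $k$,
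$$S(t_k)\sim\alpha/p,\qquad t_k^2=2\log p+O(\log\log p).$$

In particular, $\Gamma^\alpha_{RRT}(k_0)\to1$. Step 5 of Appendix E shows that $RR(k_0)$ is bounded away from one w.o.p. This proves the bound on $\mathbb P_{\mathcal U}$, and shows that the convention for an empty maximum is immaterial. Theorem 1 now gives
$$\mathbb P_{\mathcal O}=1-\prod_{k_0<k\le p}(1-\pi_k)+O(n^{-1/10}),\qquad \pi_k=S\big(u_k/\sqrt{v_{n,k}}\big).$$

By (1),
$$u_k^2/v_{n,k}=t_k^2\big(1+k/n+O((k/n)^2+n^{-0.9})\big).$$
For $k\le n/(\log n)^{2/3}$, Mills' ratio gives $\pi_k\sim(\alpha/p)\,p^{-k/n}$ uniformly.

For larger $k$, and $c$ small, we have $u_k^2/v_{n,k}\ge t_k^2(1+k/(3n))$. Since $S(x)e^{x^2/2}$ decreases, $\pi_k\le(2\alpha/p)\,p^{-k/(4n)}$. Such $k$ occur only when $\tau_n$ is large, and their total contribution is $o(1/\tau_n)$.

Summing the geometric series gives
$$\sum_k\pi_k\sim\alpha(1-e^{-\tau_n})/\tau_n.$$
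This is at least a constant times $1/\log n$, and $\max_k\pi_k\to0$. Hence (3) follows.

For b), the same argument applies with $\pi_k=\alpha/p$. With the constant threshold, $(v_{n,k}-1)\log p\to0$ uniformly, so $\pi_k\sim\alpha/p$. ∎

### B. Large sample consistency with a fixed α

**Corollary 1.** Under the conditions of Theorem 2:

a) $\limsup\mathbb P_{\mathcal O}\le1-e^{-\alpha}<\alpha$.

b) $\mathbb P_{\mathcal O}\to1-e^{-\alpha}$ if and only if $p=o(n/\log n)$.

c) RRT is consistent if and only if $p\log n/n\to\infty$.

d) If $p/n\to\kappa\in(0,c]$, then $\mathbb P_{\mathcal O}\sim\alpha/(\kappa\log n)$.

*Proof.* Apply (3). Note that $\tau_n$ tends to zero or to infinity exactly when $p\log n/n$ does. ∎

*Remark 2.* Part a) extends the large sample guarantee of [1] to autoregressions. Part c) has no fixed design counterpart. RRT spreads its error budget evenly over $p$ lags, but in an autoregression only the first $O(n/\log n)$ lags use a noticeable part of their share.

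## IV. Conclusions and Directions of Future Research

In a Gaussian autoregression, the residual ratios remain jointly close to independent variables over linearly many lags. Their tails depart from the Beta law at lags of order $n/\log n$, and the departure makes RRT conservative.

The results are asymptotic, and no simulations are reported. The constant $c$ supplied by the proof is very small. We have not determined whether RRT remains conservative for every $p/n<1$, or whether the results hold for non-Gaussian noise.

## Appendix A: Proof of Lemma 1

In all three families, $\mathbb Ezz^*$ lies between the projection onto even times and $2\mathbf I$. Let $\hat z$ be the transform of the samples that enter $\mathbf W$. Gaussian tails on a fine grid give $\|\mathbf W\|\le N^{-1/2}\|\hat z\|_\infty\prec1$.

It remains to bound the smallest singular value. By adding columns, assume $k=d:=\lfloor c_1N\rfloor$. Put $\delta=N^{-\epsilon}$ and $\ell=\log(1/\delta)$. Suppose that $\|\mathbf Wa\|\le\delta$ for a unit vector $a$. The constants $C$ in this appendix do not depend on $c_1$ or $\epsilon$.

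*Localization.* Let $s=\lceil\ell\rceil$, $m=\lfloor d/s\rfloor$ and
$$\hat b(\omega)=\Big(m^{-1}\sum_{j=0}^{m-1}e^{-ij\omega}\Big)^s.$$
Then $\|b\|^2\ge1/(d+1)$, and $|\hat b(\omega)|\le(\pi/(m|\omega|))^s$ for $|\omega|\le\pi$. So at most a fraction $\delta^2$ of the energy of $b$ lies outside $|\omega|\le e^2\pi/m$.

Let $b_\phi$ be $b$ modulated to frequency $\phi$. Every sequence $x$ satisfies $\int\|b_\phi*x\|^2d\phi=\|b\|^2\|x\|^2$. Averaging over $\phi$ therefore yields a unit vector $h\propto b_\phi*a$, of degree at most $2d$, with two properties:

- $\|\mathbf W'h\|\le2\delta$, where $\mathbf W'h=N^{-1/2}((z*h)_t)_{d<t\le n}$.
- $\hat h$ has $L^2$ norm at most $2\delta$ outside an arc of length $C\ell/d$, which can be taken from a fixed list of at most $N$ arcs.

*A net.* We have $|\hat h^{(j)}|\le(2d)^j\sqrt{2d+1}$. On its arc, $\hat h$ is thus within $\delta$ in $L^2$ of a Taylor polynomial of degree $C\ell$. Consequently, the set of unit vectors with the second property contains a $10\delta$-net of size at most $Ne^{C\ell^2}$. Since $\|\mathbf W'\|\prec1$, it suffices to exclude $\|\mathbf W'h\|\le\sqrt\delta$ on this net.

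*Small ball probability.* Fix $h$ in the net. Then $\|\hat h\|_\infty^2\ge d/(C\ell)$. Hence either its even or its odd coefficients, divided by $\sqrt{N\delta}$, form a polynomial $f$ of degree at most $d$ with $\log\|f\|_\infty\ge\ell/4$.

For $r<1$, the maximum principle and the Poisson integral give
$$\frac\ell4\le d\log\frac1r+\log\max_{|\zeta|=r}|f(\zeta)|\le d\log\frac1r+\frac2{1-r}\int\log^+|f|.$$
Taking $1-r=\ell/(16d)$ gives $\int\log^+|f|\ge\ell^2/(256d)$.

Let $x$ consist of the entries of $\delta^{-1/2}\mathbf W'h$ of the corresponding parity. There are at least $N/5$ of them. Their covariance $\Sigma$ dominates the Toeplitz matrix with symbol $|f|^2$.

If $x'$ is an independent copy, then $(x+ix')/\sqrt2$ is circular with covariance $\Sigma$. Its squared norm is at most $\|x\|^2+\|x'\|^2$. Therefore
$$(\mathbb Ee^{-\|x\|^2})^2\le\det(\mathbf I+\Sigma)^{-1}.$$
By Szegő's inequality [13], a Toeplitz determinant of size $j$ with positive symbol $F$ is at least $\exp(j\int\log F)$. It follows that
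$$\mathbb P(\|x\|\le1)\le e\cdot\exp\big(-N\ell^2/(1280d)\big).$$
For a small absolute $c_1$, the union bound over the net is $O(Ne^{-\ell^2})$. Thus $\|\mathbf K\|\le N^{2\epsilon}$ w.o.p. ∎

## Appendix B: Proof of Lemma 2

Rescaling by $1+O(1/N)$, assume $N=n$. Put $\mathbf E=\mathbf W^*\mathbf W-\mathbf I$ and $\bar\kappa=(k+1)/n$. Call $b-a$ the *step* of the centred entry $E_{ab}$.

By Wick's formula, the joint cumulant of $s\ge2$ entries vanishes unless their steps sum to zero. In that case it equals
$$(s-1)!\,n^{1-s}(1+O_s(\bar\kappa)),$$
because each cyclic order leaves one free time index.

Expand products along paths into cumulants. A block of size $s$ has $s-1$ free steps and contributes $O(\bar\kappa^{s-1})$. This gives
$$\mathbb E(\mathbf E^j)_{aa}=O_j(\bar\kappa^{\lceil j/2\rceil}).$$
High moments of the trace then give $\|\mathbf E\|\prec N^{-1/10}$. Hence $\mathbf K=\sum_{j<20}(-\mathbf E)^j$, up to an error of norm $\prec N^{-2}$. Since $\mathbb E(\mathbf E^2)_{00}=\bar\kappa$, the formula for $\mathbb EK_{00}$ follows.

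On the Fourier side, $\mathbf W$ multiplies by $N^{-1/2}\hat z$ and then takes a partial sum. Partial sums have norm $O(\log N)$ on $L^\infty$. So $\mathbf W$, and likewise $\mathbf W^*$, increases the supremum of a transform by a factor $\prec1$. The finite expansion of $\mathbf K$ now gives $\|\hat g_x\|_\infty\prec1$.

Finally, let $I_{ij}=n\,\mathbb E[(\mathbf E^i)_{0k}(\mathbf E^j)_{k0}]$. The steps of the first path must sum to $k\ne0$. This is impossible if that path is a union of blocks, and otherwise it is one additional linear constraint. A partition into $b$ blocks therefore contributes $O(\bar\kappa^{i+j-b-1})$.

Up to $O(\kappa^2+1/n)$, only the following terms remain.

- $I_{11}=1$.
- $I_{12}=I_{21}=2\kappa$, from $k+1$ third cumulants.
- $I_{22}=2\kappa$. The steps $a,\ k-a,\ b-k,\ -b$ pair off when $b=a$ or $b=k-a$.
- $I_{31}=I_{13}=2\kappa$. The steps $a,\ b-a,\ k-b,\ -k$ pair off when $a=k$, when $b=0$, or in the single case $(a,b)=(0,k)$.

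The signed sum is $1-4\kappa+2\kappa+4\kappa=1+2\kappa$. ∎

## Appendix C: Proof of Lemma 3

Call rows $1,n$ and columns $0,k$ the *edges*. Put $\Lambda=1+\max_{x\text{ an edge}}\|\hat g_x\|_\infty$.

**Step 1: the edges control the kernel.** Delete a set $\mathcal E$ of indices from $\mathbf H$, and pad the new inverse with zeros. The result is
$$\mathbf R^{\mathcal E}=\mathbf R-\mathbf R_{\cdot\mathcal E}(\mathbf R_{\mathcal{EE}})^{-1}\mathbf R_{\mathcal E\cdot},\qquad (\mathbf R_{\mathcal{EE}})^{-1}=\mathbf H_{\mathcal{EE}}-\mathbf H_{\mathcal E\cdot}\mathbf R^{\mathcal E}\mathbf H_{\cdot\mathcal E}.\tag{4}$$
We use $\mathcal E_-=\{\text{row }1,\text{column }0\}$, $\mathcal E_+=\{\text{row }n,\text{column }k\}$ and $\{\text{row }n\}$. For each of these, Lemma 1 gives $\|(\mathbf R_{\mathcal{EE}})^{-1}\|\prec1$.

Since $\mathbf W$ is Toeplitz, deleting $\mathcal E_-$ or $\mathcal E_+$ leaves the same matrix with indices shifted by one. Thus
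$$R^{\mathcal E_-}(\omega,\nu)=e^{i(\nu-\omega)}R^{\mathcal E_+}(\omega,\nu).$$
By (4), $|1-e^{i(\nu-\omega)}|\,\|R(\omega,\nu)\|\prec\Lambda^2$. Also $\|R(\omega,\nu)\|\prec N$, and $\hat g_x(\omega)=\int R(\omega,\nu)\mathbf F_\nu^*\mathbf e_x\,d\nu$. Therefore (2) holds w.o.p. with $M=N^\epsilon\Lambda^2$, for any $\epsilon>0$.

**Step 2: a bound on the median suffices.** Change the noise by $\delta z$. Parseval's identity gives
$$\|\delta\mathbf H\,\mathbf g\|\le CN^{-1/2}\|\delta z\|\,\|\hat g\|_\infty.\tag{5}$$
Mark the new quantities with primes. We have $\mathbf g_x'-\mathbf g_x=-\mathbf R'\,\delta\mathbf H\,\mathbf g_x$ and $\|\hat g\|_\infty\le C\sqrt N\|\mathbf g\|$. Hence
$$\Lambda'\le\Lambda\,(1+C\|\mathbf R'\|\,\|\delta z\|).\tag{6}$$
By Gaussian concentration, the distance from $z$ to any set of probability at least $1/2$ is $\prec1$. With Lemma 1 this shows, for deterministic $\lambda$,
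$$\mathbb P(\Lambda\le\lambda)\ge\tfrac12\quad\Longrightarrow\quad\Lambda\prec\lambda.\tag{7}$$

**Step 3: interpolation.** Define
$$D_\nu=\sum_te^{it\nu}\frac{\partial}{\partial z_t},\qquad \bar D_\nu=\sum_te^{-it\nu}\frac{\partial}{\partial\bar z_t}.$$
Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\Phi=\begin{cases}\int\mathbb E\,D_\nu\bar D_{\nu+\pi}\Phi\,d\nu&\text{in (F2)},\\[2pt] \frac12\int\mathbb E\,(D_\nu D_{-\nu}+\bar D_\nu\bar D_{-\nu})\Phi\,d\nu&\text{in (F1) and (F3)}.\end{cases}\tag{8}$$
In (F3) the integral runs over the pass band only.

Let $D$ be $D_\nu$ or $\bar D_\nu$, and let $D'$ be either derivative at $\nu'$. Then $D\mathbf H=N^{-1/2}\mathbf F_\nu U\mathbf F_\nu^*$, where $U$ is a $2\times2$ matrix of norm one. It follows that
$$D\hat g_x(\omega)=-N^{-1/2}R(\omega,\nu)U\hat g_x(\nu).$$
Similarly, $D'D\hat g_x(\omega)$ equals $N^{-1}R(\omega,\nu')U'R(\nu',\nu)U\hat g_x(\nu)$ plus the term with the two derivatives exchanged.

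Let $\Phi$ be a smooth function of finitely many $\hat g_x(\omega)$, all at the same frequency. Use the chain rule and $\langle\nu-\nu'\rangle\le\langle\omega-\nu\rangle+\langle\omega-\nu'\rangle$. Whenever (2) holds with some $M\ge1$, we obtain
$$|D'D\Phi|\le\frac{CM^4(\|\Phi'\|+\|\Phi''\|)}{N\langle\nu-\nu'\rangle}\left(\frac1{\langle\omega-\nu\rangle}+\frac1{\langle\omega-\nu'\rangle}\right).\tag{9}$$

**Step 4: induction on scales.** For an edge $x$, let
$$m_x(\theta)=\mathbb E\int(1+\|\hat g_x(\omega)\|^2)^{q/2}d\omega.$$
Suppose that all four $m_x(\theta)$ are at most $N$. Nikolskii's inequality gives $\|\hat g_x\|_\infty^q\le CN\int\|\hat g_x\|^q$. Markov's inequality and (7) then give $\Lambda\prec N^{2/q}$. By Step 1, (2) holds w.o.p. with $M=N^{5/q}$.

For this integrand, $\|\Phi'\|+\|\Phi''\|\le C\Phi$. The separation $\langle\nu-\nu'\rangle$ in (8) is at least $\pi$ in (F2) and at least $L/N$ in (F3). Also $\int\langle\omega-\nu\rangle^{-1}d\nu\le C\log N$. So, once $N$ exceeds an absolute constant, (8) and (9) give
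$$|m_x'|\le N^{-1/2}m_x\ \text{ in (F2)},\qquad |m_x'|\le m_x\ \text{ in (F3)},\tag{10}$$
as long as all four moments are at most $N$.

Fix $\kappa$. Let $m(N)$ be the largest edge moment under circular white noise, over all $(n,k)$ of shape $\kappa$ at scale $N$. Lemma 2 gives $m(N)\le\sqrt N$ whenever $N\le\kappa^{-5}$ and $N$ exceeds an absolute constant. Choose $c_2\le c_1/2$ so that $c_2^{-5}/2$ exceeds all the absolute thresholds used in this step.

Let $N>\kappa^{-5}$. At $\theta=1$ in (F2), $\mathbf H$ splits into its even and odd indices. Each block is a circular model of shape $\kappa$ at scale $N/2$. Each edge is an edge of its block, and $\|\hat g_x(\omega)\|$ is the corresponding function for that block at $2\omega$. Thus $m_x(1)\le m(N/2)+O(N^{-10})$.

If $m(N/2)\le2\sqrt N$, continuity in $\theta$ keeps (10) in force on all of $[0,1]$, and
$$m(N)\le e^{2N^{-1/2}}m(N/2).$$
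Start at the scale $N_0=2^{-j}N\in(\kappa^{-5}/2,\kappa^{-5}]$. The product of all these factors is at most two. By induction, $m(N)\le2\sqrt{N_0}\le2\sqrt N$.

The moments therefore stay below $N$ along (F2), which proves the lemma for that family. The second bound in (10) keeps them below $2e\sqrt N$ along (F3), at every large scale. Hence $\Lambda\prec N^{2/q}$ in (F3).

**Step 5: the family (F1).** In the coupling that defines (F3), the relevant samples satisfy $\mathbb E\|z-z^{(1)}\|^2\le CL$. Markov's inequality, (6) and (7) give $\Lambda\prec N^{2/q}\sqrt L$ for $z^{(1)}$. Thus $\Lambda^2\prec N^{25/q}$, and Step 1 completes the proof. ∎

## Appendix D: Proof of Lemma 4

We use two standard facts about smooth functions of a standard real Gaussian vector [11], [14]. For $s\ge2$,
$$\|F-\mathbb EF\|_{L^s}\le C_s\|\nabla F\|_{L^s}.\tag{11}$$
With $z^u=uz+\sqrt{1-u^2}\,z'$, where $z'$ is an independent copy of $z$,
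$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\,\nabla F(z)\cdot\nabla G(z^u)\,du.\tag{12}$$

Put $M=N^{1/100}$ and $\eta=N^{-0.47}$. Since $\delta R_{xy}=-\mathbf g_x^*\,\delta\mathbf H\,\mathbf g_y$ to first order, (2) and (5) give $\|\nabla R_{xy}\|\prec MN^{-1/2}$. By (11), every entry of $\mathbf R$ is within $\eta$ of its mean w.o.p.

**Local statistics.** A *local statistic* is a number $\mathbb E\int\Phi\,d\omega$, where $\Phi$ is a fixed polynomial of degree at most four in the components of the $\hat g_x(\omega)$ and their conjugates. The factors may come from different orders, and from either $z$ or $z^u$.

Apply (8) and (9) to both $z$ and $z'$, and integrate over $\omega$ and then $\nu$. Along (F1), or along (F2) with $N>\kappa^{-5}$, a local statistic changes by at most
$$CM^7\log^2N/N=O(N^{-0.9}).\tag{13}$$

Circular white noise is invariant under the modulation $z_t\mapsto e^{i\phi t}z_t$. This sends $\hat g_a(\omega)$ to $e^{-i\phi a}\hat g_a(\omega-\phi)$.

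The mean of $K_{aa'}=\int\overline{\hat r_a}\,\hat r_{a'}$ is a local statistic. By modulation it vanishes for circular noise when $a\ne a'$. Now (13) proves a).

**Covariances.** Using the regression of order $k$, put
$$\gamma_k=\hat r_0\overline{\hat b_k}+\hat r_k\overline{\hat b_0},\qquad Q_{kl}=\int_0^1\mathbb E\int\gamma_k(\omega;z)\,\overline{\gamma_l(\omega;z^u)}\,d\omega\,du.$$
Thus $Q_{kl}$ is an average of local statistics. For real noise, $\gamma_k$ is the transform of $-\sqrt N\,\nabla K^{(k)}_{0k}$. By (12), $Q_{kl}=N\operatorname{Cov}(K^{(k)}_{0k},K^{(l)}_{0l})$.

For circular noise, modulation multiplies the two terms of $\gamma_k$ by $e^{ik\phi}$ and $e^{-ik\phi}$. So $Q_{kl}=0$ for $k\ne l$, and (13) proves b).

For the same reason, only the two matching products survive in the circular $Q_{kk}$. They correspond to the derivatives of $K_{0k}$ in $z$ and in $\bar z$. Applying (12) to real and imaginary parts gives $Q_{kk}=N\,\mathbb E|K_{0k}|^2$ for circular noise.

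**Deleting an edge.** We stay with circular noise. Entries of $\mathbf R$ that join a row to a column are odd in $z$, so they have mean zero. These entries, and the off-diagonal entries of $\mathbf K$, are therefore at most $\eta$ w.o.p.

By (4), deleting row $n$ changes $\hat g_0$ and $\hat g_k$ uniformly by $\prec M\eta$.

For $k\ge2$, deleting $\mathcal E_+$ changes $\hat g_0$ by the same amount. The new last column of the inverse is a shift of $\mathbf R^{\mathcal E_-}\mathbf e_k$, so its transform is $e^{i\omega}\hat g_k$ up to $\prec M\eta$. The factor $e^{i\omega}$ cancels in both matching products.

Either deletion thus changes $Q_{kk}$ and $\mathbb EK_{00}$ by $O(N^\epsilon M^4\eta)=O(N^{-0.4})$. Comparing both $(n,k)$ and $(n,k-1)$ with $(n-1,k-1)$ shows that these two quantities have increments $O(n^{-0.4})$ in $k$.

**Descending the scales.** Put $\kappa=k/n$ and start at $N=n$. While $N>\kappa^{-5}$, perform two operations:

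1. Delete $\mathcal E_+$ if the order is odd.
2. Follow (F2) to $\theta=1$ and keep the even block, which contains both edge columns. Replace $N$ by $N/2$.

The number of rows stays within three of $N$, and the order stays within two of $\kappa N$. So the shape is preserved. Each round changes $Q_{kk}$ and $\mathbb EK_{00}$ by $O(N^{-0.4})$, and these errors sum to $O(\kappa^2)$.

Apply Lemma 2 at the final scale, and use (13) to return to real noise at scale $n$. This gives
$$\mu_k=1+\kappa+O(\kappa^2+n^{-0.9}),\qquad n\operatorname{Var}K^{(k)}_{0k}=1+2\kappa+O(\kappa^2+n^{-0.9}).$$
The linear terms cancel in $v_{n,k}$. Together with the bound on increments, this proves c). ∎

## Appendix E: Proof of Theorem 1

Part a) is contained in Lemma 4. For b), we may take $\sigma=1$, $p=\lfloor cn\rfloor$ and $n$ large. Choose $c\le c_2/2$ so that $\mu_k,v_{n,k}\in[1/2,2]$ for $k\le2cn$. Put $\eta=n^{-0.47}$, $\mathbf w_j=(w_{t-j})_{t=1}^n$ and
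$$\xi_a=-\sqrt n\,\big(\chi K^{(a)}_{0a}-\mathbb EK^{(a)}_{0a}\big)/\mu_a.$$

**Step 1: reduction to the innovations.** Fix $k>k_0$ and let $m=k-k_0$. The AR recursion gives
$$\operatorname{span}(\mathbf x_1,\dots,\mathbf x_{k-1})=\operatorname{span}(\mathbf w_1,\dots,\mathbf w_{m-1},\mathbf x_m,\dots,\mathbf x_{k-1}).$$
Modulo this space, $\mathbf y$ equals $\mathbf w_0$, and $\mathbf x_k$ equals the backward innovation
$$\mathbf x_k-\sum_j\beta_j\mathbf x_{k-j}=\sum_{i\ge0}h_i\mathbf w_{m+i}.$$
Here $\sum_ih_i\zeta^i=\zeta^{k_0}A(1/\zeta)/A(\zeta)$ is the classical all-pass filter associated with $A(\zeta)=1-\sum_j\beta_j\zeta^j$. Integration over the unit circle gives
$$\sum_ih_ih_{i+l}=\mathbf 1_{\{l=0\}},\qquad \sum_ih_i\psi_{i-l}=0\quad(0\le l<k_0\text{ in the second sum}).\tag{14}$$

Assumption 1 gives $\|h\|_1\le C$ and $\sum_{i>2J}|h_i|\le Cn^{-3}$. Truncate this expansion, and each $\mathbf x_{m+l}=\sum_i\psi_{i-l}\mathbf w_{m+i}$ with $l<k_0$, at $i=2J$. After division by $\sqrt n$, every vector changes by at most $n^{-2}$ w.o.p.

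Let $\Psi=(\psi_{i-l})_{0\le i\le2J,\,0\le l<k_0}$. Its columns belong to a triangular Toeplitz matrix whose inverse has norm at most $1+B$. Its singular values therefore lie in $[1/(1+B),B]$.

**Step 2: the Gram matrix.** Let $\mathcal T=\{0\}\cup\{m,\dots,m+2J\}$ and $\mathbf K=\mathbf K^{(m+2J)}$. After projecting out $\mathbf w_1,\dots,\mathbf w_{m-1}$, the vectors $(\mathbf w_a/\sqrt n)_{a\in\mathcal T}$ have Gram matrix $(\mathbf K_{\mathcal{TT}})^{-1}$.

For $a\in\mathcal T\setminus\{0\}$, the matrix $\mathbf K^{(a)}$ is the Schur complement in $\mathbf K$ of the indices above $a$. The eliminated block has an inverse of norm at most $\|\mathbf W\|^2\prec1$. By Lemma 4a), the entries of $\mathbf K^{(a)}$ and $\mathbf K$ differ by $\prec J\eta^2\le n^{-0.69}$.

Comparing the $(0,0)$ entries gives $\mu_a=\mu_m+O(\eta)$. Time reversal gives $\mathbb EK^{(a)}_{aa}=\mu_a$. Hence every entry of $\mathbf K_{\mathcal{TT}}-\mu_m\mathbf I$ is $O(\eta)$ w.o.p. Since $J\eta\to0$, inversion gives, w.o.p.,
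$$(\mathbf K_{\mathcal{TT}})^{-1}=\mu_m^{-1}(\mathbf I+\Delta),\qquad \max_{a,b}|\Delta_{ab}|\le C\eta,\qquad \Delta_{0a}=\frac{\xi_a}{\sqrt n}+O(n^{-0.68})\quad(a\ne0).\tag{15}$$

**Step 3: the partial correlation.** Regard $h$ and the columns of $\Psi$ as vectors indexed by $\mathcal T$, with zero in position $0$. Then $\rho_k$ is the partial correlation of $\mathbf e_0$ and $h$ given the range of $\Psi$, in the inner product $\mathbf I+\Delta$, up to the truncation error. By (14) and (15) this system is well conditioned, so that error is $O(1/n)$.

Let $\mathbf O$ be an orthonormal basis of the range of $\Psi$. Then $\mathbf O^T\mathbf e_0=0$, and $\|\mathbf O^Th\|\le n^{-2}$ by (14). Because $\|h\|_1\le C$, we also have $\|\Delta\mathbf e_0\|+\|\Delta h\|\le C\sqrt J\eta$.

Projecting out this range therefore changes the inner products among $\mathbf e_0$ and $h$ by $O(J\eta^2)$. Their squared lengths are $1+O(\eta)$. So, w.o.p. and simultaneously for all $k$,
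$$\sqrt n\rho_k=Y_k+O(n^{-0.18}),\qquad Y_k=\sum_{i=0}^{2J}h_i\,\xi_{k-k_0+i}.\tag{16}$$
Lemma 4b), Lemma 4c) and (14) give
$$\operatorname{Cov}(Y_k,Y_l)=v_{n,k}\mathbf 1_{\{k=l\}}+O(Jn^{-0.4}).\tag{17}$$

**Step 4: Gaussian approximation.** We use the following case of Fang and Koike [12, Theorem 1.1]. Let $Y\in\mathbb R^d$, $d\ge3$, be centred. Suppose an integrable random matrix $T$ satisfies
$$\mathbb E[Y_lf(Y)]=\sum_k\mathbb E[T_{kl}\,\partial_kf(Y)]$$
for all smooth $f$ with bounded derivatives. Let $\Sigma$ be diagonal with entries in $[1/2,2]$, and put $\varepsilon=\mathbb E\max_{k,l}|T_{kl}-\Sigma_{kl}|$. Then the distance over rectangles between $Y$ and $\mathcal N(0,\Sigma)$ is at most $C\varepsilon\log d\,(1+|\log\varepsilon|)$.

By (12), the required identity holds with
$$T_{kl}(z)=\int_0^1\mathbb E_{z'}\,\nabla Y_k(z)\cdot\nabla Y_l(z^u)\,du,\qquad \mathbb ET_{kl}=\operatorname{Cov}(Y_k,Y_l).$$
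The second differential of $K_{0a}$ is $2\,\mathbf g_0^*\,\delta\mathbf H\,\mathbf R\,\delta\mathbf H\,\mathbf g_a$. With $M=n^{1/100}$, (2) and (5) therefore give
$$\|\nabla Y_k\|\prec M,\qquad \|\nabla^2Y_k\|\prec M^2n^{-1/2}.$$
Hölder's inequality and (11) imply $T_{kl}-\mathbb ET_{kl}\prec M^3n^{-1/2}$. By (17), $\varepsilon=O(n^{-0.15})$ for $\Sigma=\operatorname{diag}(v_{n,k})$.

By Nazarov's inequality [12, Lemma 2.1], moving the faces of a rectangle by $r$ changes its $\mathcal N(0,\Sigma)$ probability by at most $Cr\sqrt{\log d}$. This absorbs the error in (16) and proves Theorem 1.

**Step 5: the ratio at the true order.** We also record the bound used in Theorem 2. The residual of order $k_0$ has norm at most $\|\mathbf w_0\|$. The residual of order $k_0-1$ has the form $\mathbf w_0+\sum_{j\le k_0}a_j\mathbf x_j$ with $a_{k_0}=\beta_{k_0}$. Apply (15) with $m=1$, and use $\|\Psi a\|\ge\|a\|/(1+B)$. Then w.o.p.
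$$RR(k_0)\le\frac{1+o(1)}{1+\beta_{k_0}^2/(1+B)^2}.\qquad∎$$

## References

[1] S. Kallummil and S. Kalyani, "Residual ratio thresholding for model order selection," arXiv:1805.02229, 2018.

[2] T. W. Anderson, "The choice of the degree of a polynomial regression as a multiple decision problem," *Ann. Math. Statist.*, vol. 33, 1962.

[3] M. H. Quenouille, "Approximate tests of correlation in time-series," *J. Roy. Statist. Soc. B*, vol. 11, 1949.

[4] E. J. Hannan and L. Kavalieris, "Regression, autoregression models," *J. Time Ser. Anal.*, vol. 7, 1986.

[5] M. Jirak, "Simultaneous confidence bands for Yule–Walker estimators and order selection," *Ann. Statist.*, vol. 40, pp. 494–528, 2012.

[6] H. Xiao and W. B. Wu, "Asymptotic inference of autocovariances of stationary processes," arXiv:1105.3423, 2011.

[7] P. M. T. Broersen and H. E. Wensink, "On finite sample theory for autoregressive model order selection," *IEEE Trans. Signal Process.*, vol. 41, 1993.

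[8] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091, 2024.

[9] B. Friedlander, M. Morf, T. Kailath and L. Ljung, "New inversion formulas for matrices classified in terms of their distance from Toeplitz matrices," *Linear Algebra Appl.*, vol. 27, 1979.

[10] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Related Fields*, vol. 169, 2017.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[12] X. Fang and Y. Koike, "High-dimensional central limit theorems by Stein's method," *Ann. Appl. Probab.*, vol. 31, 2021; arXiv:2001.10917.

[13] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.
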